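\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of M- and S-Stationarity\\ for Bilevel Total Variation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of De los Reyes on the
Mordukhovich (M-) and strong (S-) stationarity of local solutions to bilevel
total variation learning problems, written as mathematical programs with
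complementarity constraints (MPCC). Instead of verifying a constraint
qualification for the MPCC, we use one monotonicity estimate and the strict
convexity of the disc to show that the loss cannot decrease along a linearized
direction. The rank, angle and range hypotheses of the original theorem are not
needed. The argument also applies to several fidelity terms and regularizers.
\end{abstract}

\noindent\textbf{Key words.} Bilevel optimization, total variation,
complementarity constraints, stationarity conditions.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C33, 90C46, 68U10.

\section{Introduction}

Bilevel learning selects the weights of a variational imaging model by
minimizing a loss over the reconstructions that the model produces
\cite{DS,KP}. For total variation models, optimality conditions are delicate,
because the lower-level energy is nonsmooth and its dual solution is in general
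not unique.

M-stationarity systems for such problems were derived with generalized
differentiation in \cite{HW,DV}. De los Reyes \cite{DlR} then observed that,
in polar coordinates, the primal-dual lower-level system becomes a set of
standard complementarity constraints. His main result, \cite[Theorem 3.4]{DlR},
gives conditions under which local solutions of this MPCC are M-stationary or
S-stationary. The argument there studies the linear dependencies among the
constraint gradients, at the solution and at nearby points, through a case
analysis of the biactive set. Its aim is to verify the qualifications
MPCC-RCPLD and partial MPCC-LICQ, after which general MPCC theory is invoked.
We know of no other proof.

In this paper we prove the theorem without analyzing those dependencies. The
loss depends only on the image. Given a linearized direction, it is therefore
enough to find feasible points whose \emph{image} follows that direction to
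first order, while the other variables merely converge. A monotonicity estimate
gives the first property and a midpoint argument gives the second. Beyond
calculus and linear algebra, we use only the subdifferential sum and chain
rules, Gordan's alternative, and the closedness of finitely generated cones.
Several hypotheses of \cite{DlR} disappear along the way. The change of method
also closes a gap, since the Abadie qualification, through which the original
argument passes, can fail under the original hypotheses (Remark~\ref{rem:acq}).

The ingredients have precedents. Directional derivatives of total variation
solution maps were obtained from difference quotients and monotonicity in
\cite{DV,DlR25}. They do not suffice here, because local optimality in the MPCC
only concerns competitors whose dual variable is also close; this issue is
known from Dempe and Dutta \cite{DD}. Lemma~\ref{lem:dual}, which resolves it,
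is a variant with moving radii of the relative openness of affine maps on the
convex sets studied by Reif \cite{Reif}. The passage from linearized directions
to multipliers, Lemma~\ref{lem:mult}, is known \cite{Ye,FK,Harder}. Obtaining
strong stationarity from a rich supply of parameter variations is an idea
familiar from Mignot and Puel \cite{MP}.

Section~\ref{sec:problem} states the problem and proves the lemma on dual
solutions. Section~\ref{sec:stat} contains the theorem, its proof and two
examples. Section~\ref{sec:general} treats more general energies, and
Section~\ref{sec:concl} concludes.

\section{Problem Statement and Reformulation}\label{sec:problem}

Let the loss $\J:\R^d\to\R$ be continuously differentiable. As in \cite{DlR},
the fidelity term $\D_0:\R^d\to\R$ and the weight map $Q:\R^l\to\R^m$ are of
class $C^2$, and $\D_0$ is strongly convex, say with modulus $\kappa>0$. The
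discrete gradient may be any linear map $\K:\R^d\to(\R^2)^m$; its adjoint is
$\K^\star$. All norms are Euclidean, and $\nabla Q$ is the matrix with columns
$\nabla Q_i$.

For weights $a\in\R^m_+$, the lower-level problem is
\[
  \min_{u\in\R^d}\ \D_0(u)+\sum_{i=1}^m a_i\|(\K u)_i\|.
\]
It has a unique solution. The function $z\mapsto\sum_i a_i\|z_i\|$ is the
support function of the product of discs
$C(a):=\{q\in(\R^2)^m:\|q_i\|\le a_i\text{ for all }i\}$. By the sum and chain
rules, $u$ is thus the solution if and only if there is a $q$ with
\begin{equation}\label{eq:pd}
  \nabla\D_0(u)+\K^\star q=0,\qquad
  q\text{ maximizes }\ip{\cdot}{\K u}\text{ over }C(a).
\end{equation}
We call such a $q$ a \emph{dual solution} for $a$. The dual solutions form a
nonempty compact set.

Put $e(\theta):=(\cos\theta,\sin\theta)$. By the Cauchy--Schwarz inequality,
$q$ maximizes $\ip{\cdot}{z}$ over $C(a)$ if and only if there are
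$r,\delta,\theta\in\R^m$ such that, for all $i$,
\begin{equation}\label{eq:polar}
  z_i=r_ie(\theta_i),\qquad q_i=\delta_ie(\theta_i),\qquad \delta_i\ge0,\qquad
  0\le r_i\perp a_i-\delta_i\ge0.
\end{equation}
This leads to the formulation of the learning problem introduced in \cite{DlR}:
\begin{equation}\label{eq:P}
\begin{aligned}
  \min_{x=(u,q,\alpha,r,\delta,\theta)}\quad&\J(u)\\
  \text{subject to}\quad&\nabla\D_0(u)+\K^\star q=0,\\
  &(\K u)_i=r_ie(\theta_i),\quad q_i=\delta_ie(\theta_i),&&i=1,\dots,m,\\
  &\delta_i\ge0,\quad 0\le r_i\perp Q_i(\alpha)-\delta_i\ge0,&&i=1,\dots,m.
\end{aligned}
\end{equation}

Although dual solutions need not be unique, each of them survives a
perturbation of the weights.

\begin{lemma}\label{lem:dual}
Let $a^k\to a^*$ in $\R^m_+$, with lower-level solutions $u^k\to u^*$. Let
$q^*$ be any dual solution for $a^*$, and let $q^k$ be a dual solution for
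$a^k$ nearest to $q^*$. Then $q^k\to q^*$.
\end{lemma}

\begin{proof}
The sequence is bounded. Consider a subsequence with limit $\bar q\in C(a^*)$
and put $w:=(q^*-\bar q)/2$. Since
$\K^\star\bar q=-\nabla\D_0(u^*)=\K^\star q^*$, we have $\K^\star w=0$.

If $w_i\ne0$, then $\bar q_i+w_i$ is the midpoint of two distinct points of the
disc of radius $a_i^*$. It lies in the interior, so $\|q_i^k+w_i\|\le a_i^k$
for large $k$. If $w_i=0$, this inequality is trivial. Hence
$q^k+w\in C(a^k)$, and because $\K^\star w=0$, it is again a dual solution for
$a^k$. The choice of $q^k$ gives $\|q^k-q^*\|\le\|q^k+w-q^*\|$. In the limit
$2\|w\|\le\|w\|$, so $\bar q=q^*$.
\end{proof}

\section{Stationarity Conditions}\label{sec:stat}

Let $x^*$ be feasible for a general MPCC with $C^1$ data,
\[
  \min\ \ell(x)\quad\text{subject to}\quad
  h(x)=0,\quad g(x)\le0,\quad 0\le M(x)\perp N(x)\ge0.
\]
With all functions and gradients evaluated at $x^*$, the active, inactive and
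biactive sets are
\[
  \A:=\{i:M_i=0<N_i\},\qquad \I:=\{i:N_i=0<M_i\},\qquad \B:=\{i:M_i=N_i=0\}.
\]
Let $\Gamma:=(\R_+\times\{0\})\cup(\{0\}\times\R_+)$. The \emph{linearized
cone} $L$ consists of the directions $v$ with
\begin{gather*}
  \nabla h^\top v=0,\qquad \nabla g_i^\top v\le0\ \text{ if }g_i=0,\\
  \nabla M_i^\top v=0\ \text{ on }\A,\qquad
  \nabla N_i^\top v=0\ \text{ on }\I,\qquad
  (\nabla M_i^\top v,\nabla N_i^\top v)\in\Gamma\ \text{ on }\B.
\end{gather*}
Replacing $\Gamma$ by $\R^2_+$ gives the \emph{relaxed cone} $L^+$. The point
$x^*$ is \emph{M-stationary} if there are multipliers with
\begin{equation}\label{eq:weak}
  \nabla\ell+\nabla h\,\psi+\nabla g\,\sigma-\nabla M\,\gamma-\nabla N\,\nu=0,
  \qquad 0\ge g\perp\sigma\ge0,\qquad \nu_\A=0,\qquad\gamma_\I=0,
\end{equation}
and with $(\gamma_i,\nu_i)\in\Gamma':=\R^2_+\cup(\R\times\{0\})\cup(\{0\}\times\R)$
on $\B$. It is \emph{S-stationary} if the same holds with $\R^2_+$ in place of
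$\Gamma'$.

The following form of Farkas' lemma underlies the results of
\cite{Ye,FK,Harder}. For completeness we prove it by a quadratic penalty
argument, of the kind used in \cite{BG,Mehlitz}.

\begin{lemma}\label{lem:mult}
If $\nabla\ell^\top v\ge0$ for all $v\in L$, then $x^*$ is M-stationary. If
this holds for all $v\in L^+$, then $x^*$ is S-stationary.
\end{lemma}

\begin{proof}
Write $L=\{v:Av\in\Omega\}$, where the rows of $A$ are the gradients
$\nabla h_i$, $-\nabla g_i$, $\nabla M_i$, $\nabla N_i$ occurring in the
definition of $L$, and $\Omega$ is a product of factors $\{0\}$, $\R_+$,
$\Gamma$. Let $Y$ be the corresponding product of factors $\R$, $\R_+$,
$\Gamma'$. With $c:=\nabla\ell$, M-stationarity means $c\in A^\top Y$. This set
is closed, being a finite union of finitely generated cones.

If $\omega$ is a point of $\Omega$ nearest to $z$, then $\omega-z\in Y$. This
is clear for the factors $\{0\}$ and $\R_+$. For a factor $\Gamma$, either
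$\omega=0$ and $z\le0$, or $\omega\neq0$ and $\omega-z$ is orthogonal to the
axis containing $\omega$.

For $k\in\mathbb N$, let $(v^k,\omega^k)$ minimize the coercive function
\[
  c^\top v+\tfrac12\|v\|^2+\tfrac k2\|Av-\omega\|^2
  \qquad\text{subject to }\omega\in\Omega.
\]
The minimum is at most $0$. Hence $(v^k)$ is bounded and $Av^k-\omega^k\to0$.
Every cluster point $v$ lies in $L$ and satisfies
$c^\top v+\frac12\|v\|^2\le0$, so $v=0$. Differentiating with respect to $v$
gives $c+v^k=A^\top k(\omega^k-Av^k)\in A^\top Y$, and therefore
$c\in A^\top Y$. For $L^+$ the proof is the same, with $\R_+\times\R_+$ in
place of both $\Gamma$ and $\Gamma'$.
\end{proof}

\subsection{Bilevel Total Variation}

Problem \eqref{eq:P} has the form above, with $\ell=\J(u)$, $g=-\delta$,
$M=r$, $N=Q(\alpha)-\delta$ and
\[
  h=\Bigl(-\nabla\D_0(u)-\K^\star q,\ \ \bigl(r_ie(\theta_i)-(\K u)_i\bigr)_i,\ \
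  \bigl(q_i-\delta_ie(\theta_i)\bigr)_i\Bigr).
\]
We abbreviate $e_i:=e(\theta_i^*)$ and
$e_i':=(-\sin\theta_i^*,\cos\theta_i^*)$, and we set
$\Z:=\{i:\delta_i^*=Q_i(\alpha^*)=0\}$.

\begin{theorem}\label{thm:main}
Let $x^*=(u^*,q^*,\alpha^*,r^*,\delta^*,\theta^*)$ be a local solution of
\eqref{eq:P} such that
\begin{itemize}
  \item[\rm(H1)] no index satisfies $r_i^*=\delta_i^*=0$;
  \item[\rm(H2)] if $\xi\ge0$ and $\sum_{i\in\Z}\xi_i\nabla Q_i(\alpha^*)=0$,
  then $\xi=0$.
\end{itemize}
Then $x^*$ is M-stationary: there are $p\in\R^d$,
$\varphi,\lambda\in(\R^2)^m$ and $\sigma,\gamma,\nu\in\R^m$ with
\begin{subequations}\label{eq:sys}
\begin{align}
  &\nabla\J(u^*)-\nabla^2\D_0(u^*)p-\K^\star\varphi=0,\label{eq:sys-u}\\
  &\nabla Q(\alpha^*)\nu=0,\qquad\lambda=\K p,\\
  &\ip{\varphi_i}{e_i}=\gamma_i,\qquad\ip{\lambda_i}{e_i}+\sigma_i=\nu_i,
    &&i=1,\dots,m,\\
  &\ip{r_i^*\varphi_i-\delta_i^*\lambda_i}{e_i'}=0,&&i=1,\dots,m,\\
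  &0\le\delta^*\perp\sigma\ge0,\qquad\nu_\A=0,\qquad\gamma_\I=0,\label{eq:sys-c}\\
  &\gamma_i\nu_i=0\quad\text{or}\quad\gamma_i,\nu_i\ge0,&&i\in\B.
\end{align}
\end{subequations}
Suppose in addition that
\begin{itemize}
  \item[\rm(H3)] if $\sum_{i\in\I\cup\B}\zeta_i\nabla Q_i(\alpha^*)=0$, then
  $\zeta_\B=0$.
\end{itemize}
Then $x^*$ is S-stationary: the multipliers can be chosen with
$\gamma_i,\nu_i\ge0$ for all $i\in\B$.
\end{theorem}

\begin{proof}
Relations \eqref{eq:sys-u}--\eqref{eq:sys-c} are \eqref{eq:weak} with
$\psi=(p,\varphi,\lambda)$. For the first assertion it thus suffices, by
Lemma~\ref{lem:mult}, to fix
$v=(\dot u,\dot q,\dot\alpha,\dot r,\dot\delta,\dot\theta)\in L$ and show that
$\nabla\J(u^*)^\top\dot u\ge0$. The equation $\nabla h^\top v=0$ reads
\begin{equation}\label{eq:lin}
  \nabla^2\D_0(u^*)\dot u+\K^\star\dot q=0,\qquad
  (\K\dot u)_i=\dot r_ie_i+r_i^*\dot\theta_ie_i',\qquad
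  \dot q_i=\dot\delta_ie_i+\delta_i^*\dot\theta_ie_i'.
\end{equation}
Denote the slack by $s^*:=Q(\alpha^*)-\delta^*$ and its variation by
$\dot s:=\nabla Q(\alpha^*)^\top\dot\alpha-\dot\delta$. Throughout, $t>0$ is
small.

\medskip\noindent\emph{Step 1: an approximate lower-level solution.}
By (H1) we have $\Z\subset\I$, so
$\nabla Q_i(\alpha^*)^\top\dot\alpha=\dot\delta_i\ge0$ on $\Z$. By Gordan's
alternative, (H2) means that some $\eta$ satisfies
$\nabla Q_i(\alpha^*)^\top\eta>0$ for all $i\in\Z$. Since $Q$ is $C^2$ and
$Q_i(\alpha^*)>0$ off $\Z$,
\[
  \alpha^t:=\alpha^*+t\dot\alpha+t^{3/2}\eta
  \qquad\text{satisfies}\qquad a^t:=Q(\alpha^t)\ge0.
\]
Put $(\tilde u,\tilde r,\tilde s,\tilde\theta):=(u^*,r^*,s^*,\theta^*)
+t(\dot u,\dot r,\dot s,\dot\theta)$ and
\[
  \tilde\delta:=a^t-\tilde s=\delta^*+t\dot\delta+o(t),\qquad
  \tilde z_i:=\tilde r_ie(\tilde\theta_i),\qquad
  \tilde q_i:=\tilde\delta_ie(\tilde\theta_i).
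\]
The definition of $L$ gives $0\le\tilde r\perp\tilde s\ge0$. Also
$\tilde\delta\ge0$, because $\delta_i^*=0$ implies $i\in\I$ and hence
$\tilde\delta_i=a_i^t$. By \eqref{eq:polar}, $\tilde q$ maximizes
$\ip{\cdot}{\tilde z}$ over $C(a^t)$. Taylor's formula and \eqref{eq:lin} give
$\tilde q=q^*+t\dot q+o(t)$ and
\begin{equation}\label{eq:res}
  \K\tilde u-\tilde z=O(t^2),\qquad
  \varepsilon:=\nabla\D_0(\tilde u)+\K^\star\tilde q=o(t).
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the exact solution.}
Let $u^t$ be the lower-level solution for $a^t$, and let $q^t$ be a dual
solution nearest to $q^*$. As $q^t$ and $\tilde q$ maximize
$\ip{\cdot}{\K u^t}$ and $\ip{\cdot}{\tilde z}$ over the same set, we have
$\ip{q^t-\tilde q}{\K u^t-\tilde z}\ge0$. Therefore
\begin{align*}
  \kappa\|u^t-\tilde u\|^2
  &\le\ip{\nabla\D_0(u^t)-\nabla\D_0(\tilde u)}{u^t-\tilde u}\\
  &=\ip{q^t-\tilde q}{\K\tilde u-\K u^t}-\ip{\varepsilon}{u^t-\tilde u}\\
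  &\le\ip{q^t-\tilde q}{\K\tilde u-\tilde z}-\ip{\varepsilon}{u^t-\tilde u}\\
  &\le O(t^2)\,\|q^t-\tilde q\|+o(t)\,\|u^t-\tilde u\|.
\end{align*}
We use this estimate twice. Since $q^t-\tilde q$ is bounded, it gives
$u^t-\tilde u=O(t)$. In particular $u^t\to u^*$, so $q^t\to q^*$ by
Lemma~\ref{lem:dual}. Now $q^t-\tilde q\to0$, the right-hand side is $o(t^2)$,
and
\[
  u^t=u^*+t\dot u+o(t).
\]

\medskip\noindent\emph{Step 3: local optimality.}
By \eqref{eq:polar}, $(u^t,q^t,\alpha^t)$ extends to a feasible point
$x^t=(u^t,q^t,\alpha^t,r^t,\delta^t,\theta^t)$. Here
$r_i^t=\|(\K u^t)_i\|\to r_i^*$ and $\delta_i^t=\|q_i^t\|\to\delta_i^*$, and by
(H1)
\[
  e(\theta_i^t)=\frac{(\K u^t)_i+q_i^t}{r_i^t+\delta_i^t}\to e_i.
\]
After shifting the angles by multiples of $2\pi$, we have $x^t\to x^*$. Hence
\[
  0\le\J(u^t)-\J(u^*)=t\,\nabla\J(u^*)^\top\dot u+o(t),
\]
which proves M-stationarity.

\medskip\noindent\emph{Step 4: S-stationarity.}
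Assume (H3) and let $v\in L^+$. The vector $\dot s_{\I\cup\B}$ vanishes on
$\I$, so by (H3) it is orthogonal to the kernel of
$\zeta\mapsto\sum_{i\in\I\cup\B}\zeta_i\nabla Q_i(\alpha^*)$. Thus there is a
$\beta$ with $\nabla Q_i(\alpha^*)^\top\beta=\dot s_i$ on $\I\cup\B$. The
component $\dot\alpha$ enters the conditions defining $L$ and $L^+$ only through
$\dot s_{\I\cup\B}$, and replacing $\dot\alpha$ by $\dot\alpha-\beta$ makes
this vector zero. The new direction lies in $L$ and has the same $\dot u$.
Hence $\nabla\J(u^*)^\top\dot u\ge0$, and Lemma~\ref{lem:mult} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3.4]{DlR}. System \eqref{eq:sys}
is system (3.4) there in vector notation, and (H1)--(H3) are assumed there in
the same roles. The further assumptions of \cite{DlR} have not been used. With
$\K=(K_x,K_y)$, these are that $K_x$ and $K_y$ have rank $m$, that
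$\cos\theta_i^*\ne0$ on $\A\cup\B$, that the rows of
$K_y-\operatorname{diag}(\tan\theta)K_x$ indexed by $\A\cup\B$ have full rank
near $x^*$, and, for S-stationarity, that
$q^*_{\A\cup\B}\in\operatorname{range}\K_{\A\cup\B}$.
\end{remark}

\begin{remark}\label{rem:acq}
We did not show that $v$ is tangent to the feasible set, and this can be false.
Take
\[
  \K u=\bigl((u_1,u_2),(u_2,u_3)\bigr),\qquad
  \D_0(u)=\tfrac12\|u-(1,1,0)\|^2,\qquad Q(\alpha)=(1,\alpha),
\]
with $u^*=0$, $q_1^*=q_2^*=(1,0)$, $\alpha^*=2$, $r^*=\theta^*=0$ and
$\delta^*=(1,1)$. For $\alpha$ near $2$ the pair $(0,q^*)$ satisfies
\eqref{eq:pd}. So $u=0$ at all nearby feasible points, and $x^*$ is a local
solution for every loss. The conditions
$\K^\star q=(q_1^x,\,q_1^y+q_2^x,\,q_2^y)=(1,1,0)$ and $\|q_1\|\le1$ force
$q=q^*$. Yet $L$ contains the direction with $\dot q=((0,1),(-1,0))$,
$\dot\theta_1=1$, $\dot\delta_2=-1$ and all other entries zero. Thus the
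MPCC-Abadie qualification, which says that $L$ is the tangent cone, fails.

All hypotheses of the M-stationarity part of \cite[Theorem 3.4]{DlR} hold here;
in particular, the rows $(-\tan\theta_1,1,0)$ and $(0,-\tan\theta_2,1)$ are
independent. The intermediate claim in \cite{DlR} that these hypotheses yield
the Abadie qualification is therefore incorrect, although the theorem is true.
\end{remark}

\begin{remark}\label{rem:H2}
Hypothesis (H2) cannot be omitted. Let $\K$ be the identity on $(\R^2)^2$ and
\[
  \D_0(u)=\tfrac12\|u-((2,0),(2,0))\|^2,\qquad
  Q(\alpha)=(-\alpha^2,1+\alpha),\qquad \J(u)=u_2^x.
\]
Only $\alpha=0$ is feasible, so the point with $r^*=(2,1)$, $\delta^*=(0,1)$
and $\theta^*=0$ is optimal. Both indices are inactive. System \eqref{eq:sys}
would give $\nu_2=\sigma_2=\gamma_2=0$ and hence $p_2^x=\varphi_2^x=0$, whereas
\eqref{eq:sys-u} requires $p_2^x+\varphi_2^x=1$.
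\end{remark}

\section{General Bilevel Problem}\label{sec:general}

An extension to several fidelity terms and regularizers is stated in
\cite[Theorem 5.1]{DlR}. That statement needs an amendment: it has no
counterpart of (H2), and the example in Remark~\ref{rem:H2} satisfies its
hypotheses but not its conclusion. We record the version that our argument
gives.

Collect all parameters in $\alpha$ and all regularizing operators in $\K$. The
blocks $(\K u)_i$ now have dimension $1$, $2$ or $3$, corresponding to absolute
values, Euclidean norms and Frobenius norms of symmetric $2\times2$ matrices.
In \eqref{eq:P}, add the constraint $P(\alpha)\ge0$ and replace
$\nabla\D_0(u)$ by $\nabla_u\D(u,\alpha)$, where
\[
  \D(u,\alpha):=\D_0(u)+\sum_{j=1}^{n}P_j(\alpha)\D_j(u),
\]
the $P_j$ and $\D_j$ are $C^2$, and the $\D_j$ are convex. On blocks of
dimension $3$, let $e(\theta_i)$ be the unit vector with spherical angles
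$\theta_i\in\R^2$. On blocks of dimension $1$, replace it by a fixed sign, the
one taken at the point under study. Absolute values are thus modeled by
complementarity constraints, and not by the bilinear inequalities of \cite{DlR}.

\begin{theorem}
Let $x^*$ be a local solution of this problem that satisfies {\rm(H1)} and has
no spherical angles at a pole. Suppose that no nontrivial nonnegative
combination of the gradients of those $P_j$ and $Q_i$ that vanish at $\alpha^*$
is zero. Then $x^*$ is M-stationary.
\end{theorem}

\begin{proof}
We follow Steps 1--3 above. In Step 1, Gordan's alternative gives an $\eta$
having positive scalar product with all the gradients just mentioned. The
definition of $L$ now includes $\nabla P_j(\alpha^*)^\top\dot\alpha\ge0$
whenever $P_j(\alpha^*)=0$, so $P(\alpha^t)\ge0$ as well. Hence
$\D(\cdot,\alpha^t)$ is strongly convex with modulus $\kappa$, and we use it in
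place of $\D_0$. Since $\nabla_u\D$ is $C^1$ in $(u,\alpha)$, the linearized
equations again give \eqref{eq:res}, and the estimate in Step 2 is unchanged.

Lemma~\ref{lem:dual} keeps its proof, because
$\K^\star q^t=-\nabla_u\D(u^t,\alpha^t)\to\K^\star q^*$ and Euclidean balls of
every dimension are strictly convex. In Step 3 the unit vectors converge as
before. In dimension $1$ they are then eventually constant. In dimension $3$
their angles can be chosen to converge to $\theta_i^*$, since spherical
coordinates are locally invertible away from the poles. Lemma~\ref{lem:mult}
finishes the proof.
\end{proof}

\section{Conclusions and Perspectives}\label{sec:concl}

M-stationarity for \eqref{eq:P} follows from the strong convexity of the
fidelity term and the strict convexity of the dual discs, with no condition on
$\K$. Under (H3), S-stationarity then takes one step of linear algebra. The
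argument does not cover indices with $r_i^*=\delta_i^*=0$, where the angle is
undetermined. It also uses the finiteness of the number of discs in
Lemma~\ref{lem:dual}, so a version in function spaces would need a substitute
for that lemma.

\end{document}
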